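# Sharp SNR Threshold for the MUSIC Algorithm with a Preset Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $K$ of sources is unknown, the MUSIC algorithm is run with a preset subspace dimension $L\ge K$. We determine how $L$ affects the signal-to-noise ratio (SNR) at which MUSIC breaks down. The setting is a uniform linear array with $D\to\infty$ sensors, $M\ge D$ snapshots, white Gaussian noise, $L\le(1-\varepsilon)D$, and a fixed number of well-separated sources with arbitrary spectral overlap. For non-overlapping sources of equal power, the threshold is the familiar $\sqrt{D/M}$ if $L=o(\log D)$. It drops by a constant factor if $L\asymp\log D$, and has order $\sqrt{D\log D/(LM)}$ for larger $L$. All constants are explicit. For $M\gg D$ the best choice is $L\sim D/2$. With one source, this choice comes within a factor $3\pi/8$ (0.71 dB) of the limit for all estimators, and above its threshold its asymptotic variance is at most twice the Cramér–Rao bound. The results assume an SNR of order at most $\sqrt{D/M}$ and, when $L=o(D)$, exclude the critical point of the eigenvalue phase transition.

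## I. Introduction

MUSIC [1] estimates directions of arrival (DOAs) by comparing each steering vector with the span of the leading eigenvectors of the sample covariance matrix. The dimension of this span is meant to be the number $K$ of sources, which is rarely known.

Tran and Wang [2] replace $K$ in the pseudo-spectrum by a preset bound $L=K_{\max}$, and then choose the number of peaks by a Bayesian criterion. With $D=100$ sensors, $M=4096$ frequency bins and $L=10$, they report an SNR limit near $-10$ dB that hardly depends on the spectral overlap of the sources. For non-overlapping sources, however, large-array theory says that the signal eigenvalues merge with the noise at $\sqrt{D/M}$, which is $-8.1$ dB.

This raises the question studied here: *how does the threshold of MUSIC depend on the preset number $L$?* The extra eigenvectors might be expected to contribute only noise. We show that they can lower the threshold by an unbounded factor.

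### A. Related works

A signal eigenvalue leaves the noise spectrum only when its SNR exceeds $\sqrt{D/M}$ [3]. This transition is commonly taken as the breakdown point of subspace estimation [4]. The consistency and central limit theorems for MUSIC and G-MUSIC in [5], [6] keep $K$ eigenvectors and assume that every signal eigenvalue is above the transition. Below it, the eigenvalues alone cannot detect the sources consistently [7].

The closest earlier observation is due to Bloemendal, Knowles, Yau and Yin [8]. They proved that individual eigenvectors near the spectral edge are biased towards a subcritical spike. The average bias across the spectrum is described by the spectral measure in the direction of the spike, computed by Noiry [9]. These works do not decide when the accumulated bias of $L$ eigenvectors exceeds the highest false peak of the pseudo-spectrum.

### B. Paper's contributions

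We make this comparison sharply, under conditions (A1)–(A3) below.

- Theorem 2 gives matching conditions for the success and failure of MUSIC. It allows unequal powers and any overlap, including full coherence. It also gives a rule that counts the sources without knowledge of the noise variance.
- Corollary 3 gives explicit thresholds for equal powers. Order $\log D$ eigenvectors are needed to beat the eigenvalue transition by a constant factor, and they suffice.
- Corollary 4 shows that, for $M\gg D$, this threshold is lowest when half of the eigenvectors are kept.
- Theorem 5 gives the asymptotic variance for one source as a function of $L$. It extends the single-source formula of [5], [6] to growing $L$ and to SNRs below the transition.

### C. Paper's organization

Section II sets out the model. Section III expands the MUSIC spectrum into signal peaks and a noise floor. Section IV proves the main results, and Section V evaluates them in the setting of [2]. Section VI concludes. The appendices contain the distributional lemmas.

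## II. Sensor array's model

### A. Direction of arrival (DOA) model

Let $u(\omega)\in\mathbb C^D$ be the unit steering vector with entries $D^{-1/2}e^{j\omega(d-(D+1)/2)}$. Put $V=\sqrt D\,[u(\omega_1),\dots,u(\omega_K)]$. As in [2], the data are
$$Y=VA+Z\in\mathbb C^{D\times M},$$
where $Z$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. We treat two models for the amplitudes:

- *Deterministic:* $A$ is arbitrary, and $\Psi=AA^*/M$.
- *Gaussian:* the columns of $A$ are independent $\mathcal{CN}(0,\Psi)$ vectors, independent of $Z$.

Non-overlapping sources have diagonal $\Psi$. In general, $\Psi$ may be singular. The SNR of source $k$ is $\rho_k=D\Psi_{kk}/\sigma^2$. Define
$$\gamma=\frac DM,\qquad \ell=\frac LD,\qquad B=\frac{V\Psi V^*}{\sigma^2\sqrt\gamma}.$$
The eigenvalue transition occurs when an eigenvalue of $B$ crosses 1. MUSIC is scale invariant, so we set $\sigma=1$.

### B. Asymptotic conditions

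All limits are as $D\to\infty$, and all parameters except $K$ and $\varepsilon>0$ may depend on $D$. Distances between frequencies are measured on the circle, and $\|\cdot\|$ is the operator norm.

- **(A1)** $K\ge1$ is fixed, $M\ge D$, and $K\le L\le(1-\varepsilon)D$.
- **(A2)** $D|\omega_k-\omega_l|\to\infty$ for $k\ne l$.
- **(A3)** $\|B\|$ is bounded, and $\ell+\big|\|B\|-1\big|$ is bounded away from zero.

Condition (A2) implies the weak uncorrelated condition $V^*V/D\to I$ of [2]. The second part of (A3) excludes only the case in which $\ell\to0$ and $\|B\|\to1$ together.

In proofs we pass to subsequences along which $\gamma$, $\ell$ and the eigenvalues of $B$ converge. The letters $c,C$ denote positive constants.

## III. MUSIC algorithm with a preset number of sources

Let $P$ be the projector onto the $L$ leading eigenvectors of $YY^*$, and put
$$T(\omega)=u(\omega)^*Pu(\omega),\qquad S(\omega)=T(\omega)/\ell-1.$$
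The pseudo-spectrum of [2] is $1/[D(1-T)]$, so it has the same peaks as $S$, in the same order. We say that **MUSIC succeeds** if the $K$ highest local maxima of $S$ lie in the windows $|\omega-\omega_k|<\pi/D$, one in each.

### A. Noise floor

Let $\psi(y)=y-\log(1+y)$ and $v=\ell y/(1-\ell)$. Define
$$J(y)=L\psi(y)+(D-L)\psi(-v),\qquad J(y_*)=\log D,\quad y_*>0. \tag{1}$$
The function $J$ is convex, with $J(0)=J'(0)=0$. The number $y_*$ will be the height of the largest noise peak.

For $y>0$ we have $\psi(y)\le y^2/2$ and $\psi(-v)\ge v^2/2$, and $\psi(-v)\sim v^2/2$ as $v\to0$. Hence
$$\ell y_*\to0,\qquad Ly_*^2\ge c\log D,\qquad Ly_*\to\infty. \tag{2}$$

### B. Signal peaks

On $[-2,2]$, define the rescaled Marchenko–Pastur law and, for $b\ge0$, a gain function:
$$d\mu_\gamma(x)=\frac{\sqrt{4-x^2}\,dx}{2\pi(1+\gamma+\sqrt\gamma\,x)},\qquad g_b(x)=\frac{1+b\sqrt\gamma}{1+b^2-bx}.$$
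The law $\mu_\gamma$ has mean $-\sqrt\gamma$. As shown in Appendix A, $\int g_b\,d\mu_\gamma=1-a(b)$, where $a(b)=0$ for $b\le1$ and $a(b)=(1-b^{-2})/(1+\sqrt\gamma/b)$ for $b>1$.

Choose $\xi$ with $\mu_\gamma([\xi,2])=\ell$, and put
$$\tau(b)=a(b)+\int_\xi^2g_b\,d\mu_\gamma,\qquad h(b)=\frac{\tau(b)}\ell-1,\qquad m_\ell=\frac1\ell\int_\xi^2(x+\sqrt\gamma)\,d\mu_\gamma. \tag{3}$$
By dominated convergence, $\tau$ is jointly continuous in $(b,\ell,\gamma)$. Under (A1), $c\le m_\ell\le3$, and uniformly in $\ell$ and $\gamma$,
$$h(b)=m_\ell b+O(b^2)\ \ (b\to0),\qquad h(b)\ge\frac{m_\ell b}{(1+b)^4}\ \ (b\ge0). \tag{4}$$
The first relation follows from $g_b-1=b(x+\sqrt\gamma-b)/(1+b^2-bx)$. For the second, $h(b)$ is at least the mean of $g_b$ over $[\xi,2]$ minus its mean over $[-2,2]$, and $g_b'\ge b/(1+b)^4$.

The height of the $k$-th signal peak will be
$$e_k=u(\omega_k)^*h(B)\,u(\omega_k).$$
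Write $e_{\min}$ and $e_{\max}$ for the smallest and largest of these heights. Let $f(x)=(\sin x/x)^2$, and let $s=\max_{|x|\ge\pi}f(x)\approx0.0472$ be its first sidelobe level. A false peak comes from noise or from a sidelobe, so the level to beat is
$$\theta=\max\{y_*,\ s\,e_{\max}\}.$$
Since $h(B)\succeq0$, (A2) gives $\|h(B)\|\le(1+o(1))\sum_ke_k\le C\theta$.

### C. Expansion of the spectrum

Let $\Pi$ be the projector onto the range of $V$, and let $P_0$ be the projector onto the range of $(I-\Pi)P$. Since $Y$ has a density and $K+L\le D$ for large $D$, the rank of $P_0$ is almost surely $L$.

The law of $Y$ is invariant under unitary maps that fix the range of $V$ pointwise. Hence $P_0$ is a uniformly distributed projector of rank $L$ in $\ker\Pi$. Define
$$N(\omega)=u(\omega)^*\big[P_0/\ell-(I-\Pi)\big]u(\omega),\qquad F(\omega)=|u(\omega)^*u(0)|^2.$$
We have $F(\omega)\le\pi^2/(D\omega)^2$ for $|\omega|\le\pi$, and $F(2x/D)\to f(x)$ uniformly on compact sets.

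**Proposition 1.** *Under (A1)–(A3), uniformly in $\omega$,*
$$S(\omega)=\sum_{k=1}^Ke_kF(\omega-\omega_k)+N(\omega)+o_P(\theta). \tag{5}$$

*Proof.* Put $E=\Pi P(I-\Pi)$ and $\Delta=P_0-(I-\Pi)P(I-\Pi)$. Then
$$P-\ell I=\Pi(P-\ell I)\Pi+[P_0-\ell(I-\Pi)]+E+E^*-\Delta.$$
By Lemma 7, the first term is $\ell\,[h(B)+o_P(\theta)]$.

Write $\Pi u(\omega)=\sum_k\alpha_ku(\omega_k)$. By (A2), uniformly in $\omega$, we have $|\alpha_k|^2=F(\omega-\omega_k)+o(1)$ and $\alpha_k\bar\alpha_l=o(1)$ for $k\ne l$. Since $h(0)=0$, the first term yields the sum in (5). The second term yields $N$.

To bound the remaining terms, let $t=\|\Pi P\Pi\|\le1$, and write $P=Q_LQ_L^*$ with $Q_L^*Q_L=I$. The Gram matrix of $(I-\Pi)Q_L$ is $I-Q_L^*\Pi Q_L$. Therefore $\Delta\succeq0$ and $\operatorname{Tr}\Delta=\operatorname{Tr}(\Pi P\Pi)\le Kt$.

Conjugate $P$ by an independent Haar unitary on $\ker\Pi$. This changes neither its law nor $t$. With $n=D-K$, averaging over this unitary gives
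$$\mathbb E|u^*Eu|^2\le t\|\Pi u\|^2/n,\qquad \mathbb E(u^*\Delta u)^2\le2K^2t^2/n^2.$$
The mean of $\|\Pi u(\omega)\|^2$ over the circle is $K/D$. By Cauchy–Schwarz, a trigonometric polynomial $p$ of degree less than $D$ satisfies $\sup|p|^2\le2D\int|p|^2d\omega/2\pi$. Hence both quadratic forms are $O_P(\sqrt{t/D})$, uniformly in $\omega$.

Lemma 7 gives $t=O_P(\ell(1+\theta))$. The contribution to $S$ is therefore $O_P(\sqrt{(1+\theta)/L})$, which is $o_P(\theta)$ by (2). ∎

## IV. Threshold and accuracy of the MUSIC algorithm

### A. Condition for success

For $\delta>0$, let $\widehat K_\delta$ be the number of local maxima of $S$ above $(1+\delta)\max\{y_*,\,s\max S\}$. This statistic uses neither $K$ nor $\sigma^2$.

**Theorem 2 (Sharp threshold).** *Assume (A1)–(A3), with deterministic or Gaussian amplitudes.*

*(a) If $\liminf e_{\min}/\theta>1$, then MUSIC succeeds with probability tending to one, and its errors are $o_P(1/D)$. Moreover, $\Pr[\widehat K_\delta=K]\to1$ whenever $1<1+\delta<\liminf e_{\min}/\theta$.*

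*(b) If $\limsup e_{\min}/\theta<1$, then MUSIC succeeds with probability tending to zero.*

*Proof.* We combine (5) with the estimates for $N$ in Lemma 8.

(a) Here $e_k\asymp\theta$ for every $k$. Fix $\delta$ as in the statement. At distance at least $C_0/D$ from all sources,
$$S\le y_*+K\pi^2e_{\max}/C_0^2+o_P(\theta).$$
For a large constant $C_0$, this is below $(1+\delta)\theta$ with probability tending to one.

Near source $k$, Lemma 8(b) gives
$$S(\omega_k+2x/D)/e_k\to f(x) \tag{6}$$
in probability, uniformly on compact sets. Now $S$ is a trigonometric polynomial of degree less than $D$, and $\sup|S|=O_P(\theta)$. Bernstein's inequality $\sup|p'|\le D\sup|p|$ therefore bounds the third derivative of the left side of (6). It follows that (6) also holds for the first two derivatives.

Where $f(x)\le s$, we have $S\le\theta+o_P(\theta)$. On the part of the main lobe where $f\ge s$, the only critical point of $f$ is $0$, and $f''(0)=-2/3$. Thus, with probability tending to one, $S$ has exactly $K$ local maxima above $(1+\delta)\theta$. They lie at $\omega_k+o_P(1/D)$ and have heights $e_k+o_P(\theta)$.

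In particular, the level defining $\widehat K_\delta$ is $(1+\delta+o_P(1))\theta$. Applying the same conclusion to slightly smaller and larger $\delta$ proves the counting claim.

(b) In the window of the weakest source, $S\le e_{\min}+o_P(\theta)$. It suffices to find a local maximum outside all windows with height at least $\theta-o_P(\theta)$. Along a subsequence, one of two cases holds.

- If $\theta=se_{\max}$, apply (6) to the strongest source on $\pi\le x\le2\pi$. The limit vanishes at both ends and reaches $s$ inside.
- If $\theta=y_*$, take the arc in Lemma 8(c). There $S=N+o_P(\theta)$. Its maximum is at least $y_*-o_P(\theta)$, while its values at the two ends are $o_P(\theta)$.

In both cases the maximum is attained in the interior, and is the required false peak. ∎

With no sources, $S=N$, so Lemma 8(a) gives $\Pr[\widehat K_\delta=0]\to1$. Eigenvalue criteria cannot match this behaviour when $\limsup\|B\|<1$. By Lemma 6(b), any such criterion that consistently reports no source in pure noise also reports no source there.

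### B. Sources of equal power

Suppose all sources have SNR $\rho$. We call $\rho_*$ the *threshold* if, subject to (A1)–(A3), the probability of success tends to one when $\liminf\rho/\rho_*>1$ and to zero when $\limsup\rho/\rho_*<1$. Put
$$\rho_0=\sqrt{2\log D/M}.$$

**Corollary 3 (Three regimes).** *For non-overlapping sources of equal power, the threshold is as follows.*

*(i) If $L=o(\log D)$, then $\rho_*=\sqrt\gamma$.*

*(ii) If $L/\log D\to\kappa\in(0,\infty)$, then $\rho_*=b_*\sqrt\gamma$, where $b_*\in(0,1)$ is the unique solution of*
$$\kappa(G-1-\log G)=1,\qquad G=\frac{1+b_*\sqrt\gamma}{(1-b_*)^2}.$$

*(iii) If $L/\log D\to\infty$, then*
$$\rho_*=\frac1{m_\ell}\sqrt{\frac{1-\ell}{\ell}}\ \rho_0. \tag{7}$$
*In this case $\rho_*=o(\sqrt\gamma)$. Within the range $\rho=o(\sqrt\gamma)$, the same threshold holds for equal-power sources with any overlap.*

*Proof.* Put $b=\rho/\sqrt\gamma$. Without overlap, the nonzero eigenvalues of $B$ are $b(1+o(1))$. By (3), (4) and (A3), $e_k\sim h(b)$ for all $k$. Since $s<1$, Theorem 2 reduces to comparing $h(b)$ with $y_*$.

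In (i) and (ii), $\ell\to0$. If $\lim b>1$, then $\ell h(b)$ has a positive limit while $\ell y_*\to0$, so MUSIC succeeds. If $\lim b<1$, then
$$h(b)=g_b(2)-1+o(1),$$
and $g_b(2)$ increases from $1$ to $\infty$ on $[0,1)$. By (1), $y_*\to\infty$ in (i), and $\kappa\psi(y_*)\to1$ in (ii). This proves both cases.

In (iii), (1) gives $y_*\sim\sqrt{2(1-\ell)\log D/L}\to0$, and (4) yields (7). With arbitrary overlap and $b\to0$, we have $\|B\|\le(K+o(1))b$. Hence $e_k=m_\ell\,u(\omega_k)^*Bu(\omega_k)+O(b^2)\sim m_\ell b$, and the comparison is unchanged. ∎

### C. Best preset number

The level $\rho_0$ is a limit for all estimators, by the classical outlier argument of Rife and Boorstyn [10]. Take one Gaussian source whose DOA is uniform on the $D$ frequencies $2\pi i/D$. Given the DOA, the energies $\|u(2\pi i/D)^*Y\|^2$ are independent $\mathrm{Gamma}(M)$ variables, except that the true one is multiplied by $1+\rho$. The most probable DOA is the one with the largest energy.

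The true energy is $M(1+\rho)+O_P(\sqrt M)$. By moderate deviations, the largest false energy is $M+(1+o_P(1))\sqrt{2M\log D}$. So if $\limsup\rho/\rho_0<1$, every estimator misses the correct window with probability tending to one.

**Corollary 4 (Half of the eigenvectors).** *Let $M/D\to\infty$. In each regime of Corollary 3, $\liminf\rho_*/\rho_0\ge3\pi/8$. Moreover, $\rho_*/\rho_0\to3\pi/8$ if and only if $L/D\to1/2$.*

*Proof.* If $\ell\to0$, the ratio diverges. Otherwise we may evaluate (7) at $\gamma=0$. With $z=|\xi|/2$,
$$\ell m_\ell=\frac{4(1-z^2)^{3/2}}{3\pi},\qquad |1-2\ell|=p(z):=\frac4\pi\int_0^z\sqrt{1-x^2}\,dx.$$
Hence
$$\Big(\frac{\rho_*}{\rho_0}\Big)^2=\Big(\frac{3\pi}8\Big)^2\frac{1-p(z)^2}{(1-z^2)^3}.$$
It remains to show that $H(z)=1-p(z)^2-(1-z^2)^3$ is positive on $(0,1)$. We have $H'=\sqrt{1-z^2}\,\chi$, where
$$\chi=6z(1-z^2)^{3/2}-\frac8\pi p,\qquad \chi'=\sqrt{1-z^2}\,\Big(6-\frac{32}{\pi^2}-24z^2\Big).$$
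Since $\chi(0)=0$ and $\chi(1)<0$, the function $\chi$ is first positive and then negative. As $H(0)=H(1)=0$, the claim follows. ∎

### D. Accuracy above the threshold

For one Gaussian source, the Cramér–Rao bound is [11]
$$\mathrm{CRB}=\frac{6(1+\rho)}{M\rho^2(D^2-1)}.$$

**Theorem 5 (Efficiency).** *Let $K=1$, and assume the conditions of Theorem 2(a). Put $b=\rho/\sqrt\gamma$ and $\tau=\tau(b)$. The position $\widehat\omega$ of the highest peak satisfies*
$$\sqrt{\frac{\eta}{\mathrm{CRB}}}\,(\widehat\omega-\omega_1)\Rightarrow\mathcal N(0,1),\qquad \eta=\frac{(1+\rho)(\tau-\ell)^2}{b^2\,\tau(1-\tau)}. \tag{8}$$
*If also $M/D\to\infty$ and $L/D\to1/2$, then $\liminf\eta\ge1/2$, and $\eta\to64/(9\pi^2)\approx0.72$ when $b\to0$.*

For $\ell\to0$ and fixed $b>1$, (8) gives the known efficiency $1-b^{-2}$ of [5], [6], which vanishes at the transition.

*Proof.* At $\omega_1$ we have $u^*u'=0$ and $\|u'\|^2=(D^2-1)/12$. Let $t=T(\omega_1)$. The vector $(I-\Pi)Pu$ has squared norm $t(1-t)$. By invariance, its direction is uniform in $\ker\Pi$ and independent of $t$. Since $T'(\omega_1)=2\operatorname{Re}(u'^*Pu)$,
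$$\frac{T'(\omega_1)}{\sqrt{t(1-t)D/6}}\Rightarrow\mathcal N(0,1).$$
Lemma 7 gives $t/\tau\to1$ in probability. Also $1-\tau\ge\varepsilon/(1+b)^2$, so $t$ may be replaced by $\tau$ here.

By the second-derivative form of (6), $T''=-(\tau-\ell)D^2(1+o_P(1))/6$ between $\omega_1$ and $\widehat\omega$. The mean value theorem gives the asymptotic variance $6\tau(1-\tau)/[D^3(\tau-\ell)^2]$. Since $M\rho^2=Db^2$, this is (8).

Now let $\gamma\to0$ and $\ell\to1/2$. If $b\to0$, then (4) and $m_{1/2}=8/(3\pi)$ give $\eta\to64/(9\pi^2)$. By continuity, it remains to consider $\gamma=0$, $\ell=1/2$ and fixed $b>0$.

*Case $b\le1$.* Put $d(b)=\tau(b)-1/2$. Integrating the series $g_b(2\cos\phi)=\sum_{n\ge0}b^n\sin((n+1)\phi)/\sin\phi$, and using continuity at $b=1$, gives
$$\pi d(b)=\arctan b+\frac{b-\arctan b}{b^2}\ \ge\ b\max\Big\{1,\ \frac43-\frac{8b^2}{15}\Big\}.$$
The first bound uses $b\le1$, and the second comes from the alternating power series.

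The inequality $\eta\ge1/2$ is equivalent to $(\pi d/b)^2(8+4b^2)\ge\pi^2$. For $b^2\ge1/2$, the left side is at least $10$. For $b^2\le1/2$, it is at least $(4/3-8b^2/15)^2(8+4b^2)$, which decreases in $b^2$ and exceeds $10$ at $b^2=1/2$.

*Case $b>1$.* Put $z=1/b$. Since $g_b=z^2g_z$, we have $q:=1-\tau(b)=z^2(1/2-d(z))$. The inequality $(1/2-q)^2\ge(1-q)(1-3q)/4$ gives
$$\eta\ge\frac{1-3q}{2-4d(z)}.$$
This is at least $1/2$ when $3z^2/2\le d(z)(2+3z^2)$. That condition holds because $d(z)\ge z/\pi$ and $2+3z^2\ge2\sqrt6\,z>3\pi z/2$. ∎

## V. Numerical example

The following values come from the asymptotic formulas. They are not simulation results.

The default setting of [2] has $D=100$, $M=4096$ and $L=10\approx2.2\log D$. Equation (1) gives $y_*\approx1.14$, and $h(b)=y_*$ gives $b\approx0.43$. The predicted threshold for non-overlapping sources is thus about $-12$ dB. It lies between the eigenvalue transition at $-8.1$ dB and $\rho_0$ at $-13.2$ dB.

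This is consistent with the working point of $-10$ dB reported in [2], although their Bayesian counting step is not analysed here. Corollary 3 also shows that the limit of MUSIC is not a fixed number of decibels, and that the gain grows with the array. For $D=1000$, $L=500$ and $M\gg D$, the threshold (7) is about $8.6$ dB below the eigenvalue transition.

## VI. Conclusion

For well-separated, non-overlapping sources of equal power in white Gaussian noise, the breakdown of MUSIC at $\sqrt{D/M}$ results from keeping too few eigenvectors. For $M\gg D$, keeping half of them minimizes the threshold and requires no knowledge of $K$. For one source, the remaining loss is 0.71 dB in threshold and, in the SNR range considered, at most a factor of two in asymptotic variance.

Our results do not cover sources separated by a bounded number of beamwidths, coloured noise, or the critical case excluded by (A3).

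## Appendix A. Projection on the signal subspace

Put $X=(YY^*/M-(1+\gamma)I)/\sqrt\gamma$, with eigenvalues $x_1\ge\dots\ge x_D$. We use the following known fact ([12], [13], [14, Ch. 6]).

**(N)** *If $B=0$ and $\gamma\to\gamma_0\in[0,1]$, then, in probability, the empirical law of the $x_i$ converges weakly to $\mu_{\gamma_0}$, $x_1\to2$ and $x_D\to-2$.*

Write $B=U\operatorname{diag}(b_k)U^*$, where $U$ has $K$ orthonormal columns and $UU^*=\Pi$. Put $r_k=b_k\sqrt\gamma$ and $R=\operatorname{diag}(r_k)$.

Part (b) of the next lemma is a version of the contiguity result of [7]. We include a second-moment proof that also covers $\gamma\to0$.

**Lemma 6 (Contiguity).** *Let $\|B\|$ be bounded.*

*(a) Events determined by $YY^*$ whose probability tends to zero for Gaussian amplitudes also have probability tending to zero for deterministic amplitudes with the same $\Psi$.*

*(b) Suppose $\limsup\|B\|<1$. Events determined by the eigenvalues whose probability tends to zero in pure noise also have probability tending to zero in both models.*

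*Proof.* (a) In the deterministic model, $VA=\sqrt M\,UR^{1/2}O$, where $O$ has orthonormal rows. In the Gaussian model, $\sqrt M$ is replaced by the square root of a $K\times K$ Wishart matrix $\Omega$ with $M$ degrees of freedom, so that $VA=UR^{1/2}\Omega^{1/2}O'$. By right invariance of $Z$, we may take $O'=O$ without changing the law of $YY^*$.

Since $\Omega^{1/2}-\sqrt MI=O_P(1)$, the two means are within Frobenius distance $C$ with probability at least $1/2$. If an event has probability $p$ in the Gaussian model, some such $\Omega$ gives it conditional probability at most $2p$. The likelihood ratio for this shift has second moment at most $e^{2C^2}$. By Cauchy–Schwarz, the probability in the deterministic model is at most $e^{C^2}\sqrt{2p}$.

(b) By (a), it suffices to treat Gaussian amplitudes. The eigenvalue law is unchanged if $U$ is uniformly random. Gaussian integration shows that the likelihood ratio of this mixture against pure noise has second moment
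$$\mathbb E\det(I-RHRH^*)^{-M},$$
where $H$ is a $K\times K$ corner of a Haar unitary matrix.

Let $r=\|R\|<1$. Since $1-r^2x\ge(1-x)^{r^2}$ on $[0,1]$, the second moment is at most $\mathbb E\det(I-H^*H)^{-D\|B\|^2}$. This determinant is a product of independent $\mathrm{Beta}(D-K-k+1,K)$ variables, $1\le k\le K$. For $\alpha<n$,
$$\mathbb E\,\mathrm{Beta}(n,K)^{-\alpha}=\prod_{i=0}^{K-1}\frac{n+i}{n+i-\alpha}.$$
The second moment is therefore bounded, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 7 (Signal block).** *Under (A1)–(A3),*
$$\|\Pi(P/\ell-I)\Pi-h(B)\|=o_P(\theta).$$

*Proof.* By Lemma 6(a), we may assume Gaussian amplitudes.

*Step 1: the limiting spectral measure (compare [9]).* Split $X$ into blocks along the range and kernel of $\Pi$. Then $X_{11}=\operatorname{diag}(b_k-\sqrt\gamma)+O_P(D^{-1/2})$, and $X_{22}$ satisfies (N) by interlacing. Given the noise rows, the columns of $X_{21}$ are independent centred Gaussian vectors with covariances
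$$(1+r_k)\big[(1+\gamma)I+\sqrt\gamma X_{22}\big]/D.$$

For nonreal $\zeta$, write $\zeta=w+1/w$ with $|w|<1$. Then $w$ is the Stieltjes transform of the semicircle law $(1+\gamma+\sqrt\gamma x)\,d\mu_\gamma$. The entries of $X_{12}(\zeta-X_{22})^{-1}X_{21}$ have conditional variance $O_P(1/D)$, so this matrix equals $w(I+R)+o_P(1)$. The Schur complement formula gives
$$U^*(\zeta-X)^{-1}U=\operatorname{diag}\Big(\frac{w}{(1-b_kw)(1+\sqrt\gamma\,w)}\Big)+o_P(1).$$
By Stieltjes inversion, the $k$-th entry is the transform of the probability measure $g_{b_k}d\mu_\gamma$ plus an atom of mass $a(b_k)$ at $b_k+1/b_k$. This also proves the formula for $\int g_b\,d\mu_\gamma$ used in Section III.

*Step 2: the case $\lim\|B\|\ge1$.* Fix $\delta>0$. By (N), interlacing and $L\ge K$, with probability tending to one, $P$ retains all eigenvalues above $\xi+\delta$ and none below $\xi-\delta$. The limiting measures have no atoms in $[-2,2]$. Step 1 therefore gives
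$$U^*PU=\operatorname{diag}(\tau(b_k))+o_P(1).$$
This suffices, because $\ell\theta\ge c\,\ell h(\|B\|)$ is bounded below. If $\lim\ell>0$, that bound follows from (4). Otherwise (A3) gives $\lim\|B\|>1$, and it follows from the atom.

*Step 3: the case $\lim\|B\|<1$.* Here $\ell\theta$ may vanish, so a finer estimate is needed. By Lemma 6(b), the conclusions of (N) still hold. We condition on the eigenvalues and treat them as a deterministic sequence with those properties. Their quantile function then converges uniformly.

Let $Q$ be the eigenvector matrix, with independent uniform phases. By the form of the Wishart density, $W=Q^*U$ has conditional density proportional to
$$\exp\Big(D\sum_{i,k}\frac{b_k}{1+r_k}\,x_i|W_{ik}|^2\Big) \tag{9}$$
on the manifold $W^*W=I$. We represent this Bingham law as a conditioned Gaussian law, a device used in [15].

The functions $(g_b-1)/b$ are uniformly bounded and equicontinuous near $[-2,2]$ when $b$ stays below a constant less than 1. Hence
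$$\frac1D\sum_{i\le D}g_{b_k}(x_i)=1+o(b_k),\qquad \frac1L\sum_{i\le L}g_{b_k}(x_i)=1+h(b_k)+o(b_k).$$
We can therefore choose $\delta_k=o(b_k)$ so that the numbers $a_{ik}=(g_{b_k}(x_i)^{-1}+\delta_k)^{-1}$ satisfy $\sum_ia_{ik}=D$. When $b_k=0$, take $\delta_k=0$. These numbers lie in $[c,C]$ and equal $g_{b_k}(x_i)+o(b_k)$, uniformly in $i$.

Let $G$ have independent $\mathcal{CN}(0,a_{ik}/D)$ entries. Its density is the expression (9), evaluated at $G$, times a function of $G^*G$. By polar decomposition, the law of $G$ given $G^*G=I$ is that of $W$.

Write $G^*G=\Gamma_1+\Gamma_2$, where $\Gamma_1$ comes from the first $L$ rows. Let $p$ and $p_2$ be the continuous densities of $G^*G$ and $\Gamma_2$. Conditioning multiplies the law of $\Gamma_1$ by $p_2(I-\Gamma_1)/p(I)$. We claim that this factor is bounded.

Both $G^*G$ and $\Gamma_2$ involve at least $\varepsilon D$ independent rows. After scaling by $\sqrt D$, each row contributes a factor of modulus at most $(1+c\|\Theta\|_F^2/D)^{-1/2}$ to the characteristic function at a Hermitian matrix $\Theta$. For large $D$, both characteristic functions are thus bounded by
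$$(1+c\|\Theta\|_F^2/D)^{-\varepsilon D/2}\le(1+c'\|\Theta\|_F^2)^{-K^2},$$
which is integrable on $\mathbb R^{K^2}$. Fourier inversion gives $\sup p_2\le CD^{K^2/2}$.

The matrix $\sqrt D(G^*G-I)$ is centred and has bounded covariance. Along subsequences where that covariance converges, the central limit theorem and dominated convergence show that its density at zero has a positive limit. So $p(I)\ge cD^{K^2/2}$, which proves the claim.

Without conditioning, the entries of $\Gamma_1$ have variance $O(L/D^2)$. The claim now gives
$$\frac{U^*PU}{\ell}=\operatorname{diag}\Big(\frac1L\sum_{i\le L}a_{ik}\Big)+O_P(L^{-1/2})=I+\operatorname{diag}(h(b_k))+o(\|B\|)+O_P(L^{-1/2}).$$
Both errors are $o_P(\theta)$, by (4) and (2). ∎

## Appendix B. Beta distributions and the noise floor

**Lemma 8 (Noise peaks).** *Under (A1) and (A2):*

*(a) $\sup|N|=O_P(y_*)$ and $\sup N\le(1+o_P(1))y_*$. This part also holds for $K=0$.*

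*(b) On any deterministic interval of length $O(1/D)$, $\sup|N|=o_P(y_*)$.*

*(c) There is a deterministic arc, at distance at least $\pi/(2K)$ from all sources, on which $\max N\ge(1-o_P(1))y_*$.*

*Proof.* Put $n=D-K$. For fixed $\omega$,
$$N(\omega)=\|(I-\Pi)u(\omega)\|^2(\beta/\ell-1),\qquad \beta\sim\mathrm{Beta}(L,n-L).$$
Write $\beta=G_1/(G_1+G_2)$ with independent gamma variables, and let $t=\ell(1+y)\in(0,1)$. Apply Chernoff's bound to $(1-t)G_1-tG_2$ with parameter $(t-\ell)/(t(1-t))$. For $y>0$, this gives
$$\Pr[\beta\ge\ell(1+y)]\le(1+y)^L(1-v)^{n-L}=e^{-J(y)}(1-v)^{-K}. \tag{10}$$
The same bound holds for the lower tail when $y<0$.

(a) For fixed $\alpha>1$, convexity gives $J(\alpha y_*)\ge\alpha\log D$. Hence $\Pr[N(\omega)>\alpha y_*]\le2D^{-\alpha}$ for large $D$. Also $N\ge-1$, and $J(-y)\ge Ly^2/2$ for $0<y<1$. By (2), $\Pr[N(\omega)<-Cy_*]\le D^{-2}$ for a large constant $C$.

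A union bound proves both assertions on a regular grid of $\lceil D\log D\rceil$ points. By Bernstein's inequality, $N$ differs from its value at the nearest grid point by at most $\pi\sup|N|/\log D$. This extends both assertions to the circle.

(b) At each fixed point, $\mathbb EN(\omega)^2\le C/L=o(y_*^2)$. By (a) and Bernstein's inequality, $\sup|N'|=O_P(Dy_*)$. Use a finite grid of spacing $\delta/D$, and let $\delta\to0$.

(c) Choose an arc of length $\pi/K$ in the middle of the largest gap between sources. It contains at least $cD$ frequencies $2\pi i/D$. Their steering vectors $u_i$ are orthonormal and satisfy $\|\Pi u_i\|\le C/D$.

Let $H$ have columns $(I-\Pi)u_i$. Then $\|H^*H-I\|\le\sum_i\|\Pi u_i\|^2\le C/D$. The columns $\tilde u_i$ of $H(H^*H)^{-1/2}$ are therefore orthonormal vectors in $\ker\Pi$, within $C/D$ of the $u_i$. With $\beta_i=\tilde u_i^*P_0\tilde u_i$,
$$N(2\pi i/D)=\beta_i/\ell-1+O(1/L),$$
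and the error is $o(y_*)$ by (2).

Fix $0<\alpha<\alpha'<1$, and let $p=\Pr[\beta_i\ge\ell(1+\alpha y_*)]$. By Stirling's formula, the density of $\beta_i/\ell-1$ at $y\ge0$ is at least $c\sqrt L\,e^{-J(y)}/(1+y)$. On $[\alpha y_*,\alpha'y_*]$ we have $J\le\alpha'\log D$. Thus
$$p\ge c\,\frac{\sqrt L\,y_*}{1+y_*}\,D^{-\alpha'}\ge c'D^{-\alpha'},$$
so the expected number of exceedances diverges.

For pairs, write $P_0=OP_1O^*$, where $P_1$ is a fixed projector and $O$ is Haar on $\ker\Pi$. Given $O^*\tilde u_i$, the vector $O^*\tilde u_l$ with $l\ne i$ is uniform on the sphere of an $(n-1)$-dimensional subspace. The compression of $P_1$ to that subspace has rank at most $L$ and norm at most one. So $\beta_l$ is conditionally stochastically dominated by $\beta'\sim\mathrm{Beta}(L,n-1-L)$.

The ratio of the densities of $\beta'$ and $\beta$ at $x$ is
$$\frac{n-1-L}{(n-1)(1-x)}\le\frac{1-\ell}{1-x}.$$
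This is at most $1+o(1)$ for $x\le\ell+D^{-1/4}$. By (10) with $K+1$ in place of $K$, the mass of $\beta'$ beyond that point is $O(e^{-c\sqrt D})=o(p)$.

Two given exceedances therefore occur together with probability at most $(1+o(1))p^2$. By Chebyshev's inequality, at least one occurs with probability tending to one. Letting $\alpha\uparrow1$ proves (c). ∎
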